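# The $\log$ and $\log\log$ growth of capacity for the sampled nondispersive nonlinear fiber channel. Overlapping pulses.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reznichenko, Chernykh, Smirnov, and Terekhov found that a nondispersive nonlinear fiber with non-overlapping pulses and a projecting detector has capacity growing as $\log\log P$ at intermediate power $P$. We keep their fiber, noise, and sampling grid, but allow the pulses to overlap and the receiver to use all samples. For any $n$ pulses that are linearly independent on the grid we find the capacity for all values of the power, noise intensity, and nonlinearity, up to a constant depending only on the sampled pulses. In the nonlinear part of the intermediate range it grows as $\alpha\log P+\beta\log\log P$, with integers $\alpha$ and $\beta$ expressed through amoeba dimensions of the signal space. The pure $\log\log$ law holds exactly when this space has a basis that does not overlap on the grid. We also treat long cyclic trains of an exponentially decaying pulse satisfying a nondegeneracy condition. Unless the pulse is a symbol-rate filtered version of a non-overlapping one, the capacity per symbol is within a constant of Shannon's $\log(1+\mathrm{SNR})$ at all powers.

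## I. Introduction.

The fiber without dispersion is the simplest channel in which the Kerr nonlinearity mixes the signal with amplifier noise. The statistics of one output sample were found by Mecozzi [1]. At very large power the per-sample capacity grows as $\frac12\log P$ [2,3]. At intermediate power a path-integral calculation gives the much slower growth $\log\log P$ [4,5]. Non-asymptotic bounds are given in Ref. [6], and the limitations of the per-sample model are discussed in Ref. [7].

Reznichenko, Chernykh, Smirnov, and Terekhov [8] extended the $\log\log$ law to trains of shaped pulses. They neglect the overlap of the pulses, and their detector removes the nonlinear phase and projects on the envelope. The pulse shape then only rescales the nonlinearity. Pulse trains were later treated to second order in the nonlinearity [9].

The theory of direct detection suggests that overlap can matter. In linear channels the intensity of a band-limited or time-limited waveform retains almost all of its information [10,11], and deliberate overlap lets a photodiode see phase differences [12]; see Ref. [13] for square-law vector channels. We borrow this idea. These works do not determine the capacity of the fiber, whose receiver also sees the phase of each sample, with an accuracy that depends on the power of that sample.

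In this paper we find how far the rate of Ref. [8] can be improved by the best processing of the same samples, for arbitrary pulses. Let $\gamma$ be the Kerr coefficient, $L$ the fiber length, and $\kappa$ the nonlinear phase corresponding to the noise power. For $n$ pulses, linearly independent on the sampling grid, and $3\le\gamma LP\le1/\kappa$, we prove that

$$\mathcal C=n\log\frac1\kappa+\alpha\log(\gamma LP)+\beta\log\log(\gamma LP)+O(1).\tag{1}$$

The bound on the error depends only on the sampled pulses. The law of Ref. [8] corresponds to $\alpha=0$, $\beta=n$. In general $n+\alpha$ is the dimension of the amoeba of the signal space, for which a combinatorial formula is known [14]. The number $\beta$ says how many independent samples can be set to zero without reducing $\alpha$. Equation (1) is a special case of a formula valid at all powers. To our knowledge neither was known for overlapping pulses.

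Section II describes the model. In Sec. III we reduce the mutual information to the entropy of a quantized input, and in Sec. IV we count the quantization cells. In Sec. V we obtain the capacity of a finite frame and of a long train. The Gaussian envelope is treated in the Appendix.

## II. Model of the channel and of the input signal

The field obeys

$$\partial_z\psi-i\gamma|\psi|^2\psi=\eta(z,t),\qquad 0\le z\le L.\tag{2}$$

The noise $\eta$ is circular Gaussian and white in $z$, with spectral density $Q$ in a band of width $W'$. As in Ref. [8], the output is sampled at $t_j=j\Delta$, where $\Delta=2\pi/W'$. The noises at these moments are independent, and Eq. (2) does not couple different moments.

We measure $z$ in units of $L$ and the field in units of $\sqrt{QL/\Delta}$. The input sample $x_j$ then produces the output [1,3]

$$Y_j=u_j(1)\exp\Big(i\kappa\int_0^1|u_j|^2dz\Big),\qquad u_j(z)=x_j+B_j(z),\qquad \kappa=\frac{\gamma QL^2}{\Delta}.\tag{3}$$

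Here $B_j$ are independent complex Brownian motions with $\langle|B_j(z)|^2\rangle=z$. This representation is exact.

The input signal is $\sum_{k=1}^nC_kf_k(t)$, and the receiver has $m$ samples. With $\mathsf F_{jk}=f_k(t_j)$,

$$x=\mathsf FC,\qquad\langle\|C\|^2\rangle\le nS,\qquad S=\frac{P\Delta}{QL}.\tag{4}$$

We assume that $\mathsf F$ has rank $n$. The capacity $\mathcal C$ is the supremum of $I(C;Y)$ under the constraint (4), in nats per frame. Note that $\kappa S=\gamma LP$. The intermediate range of Ref. [8] is $1\ll S\ll\kappa^{-2}$.

Let $V=\mathsf F\mathbb C^n$ be the signal space. Write $|x|=(|x_1|,\dots,|x_m|)$ and $|V|=\{|x|:x\in V\}$. In logarithmic coordinates this set is called the amoeba of $V$. We put

$$\alpha=\alpha(V)=\dim_{\mathbb R}|V|-\dim_{\mathbb C}V.\tag{5}$$

For a set $J$ of samples let $V_J=\{x\in V:x_j=0\text{ for }j\in J\}$, and put

$$\beta=\max\{n-\dim_{\mathbb C} V_J:\ \alpha(V_J)=\alpha\},\qquad\sigma=n-\alpha-\beta.\tag{6}$$

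Below, $K$ denotes a positive constant that may change from line to line, and $\asymp$ means equality up to such factors. The constants are absolute in Sec. III and in the Appendix. They depend only on $\mathsf F$ in Secs. IV and V A.

## III. Statistics of the output samples

We denote discrete entropy by $H$ and differential entropy by $h$, and use two standard facts. First, an integer or a real random variable with mean modulus at most $t$ satisfies, respectively,

$$H\le\log(1+t)+K,\qquad h\le\log t+K.\tag{7}$$

Second, let $G:\mathbb R^d\to\mathbb R^d$ have degree at most two and a Jacobian that is not identically zero. Then for a nondegenerate Gaussian vector $Z$

$$h(G(Z))\ge h(Z)+\langle\log|\det G'(Z)|\rangle-d\log2.\tag{8}$$

Indeed, by Bézout's theorem every value has at most $2^d$ regular preimages. One conditions on the branch and changes variables.

We now cut the plane into cells matched to the noise. For $r\ge0$ let

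$$\theta(r)=\min\Big\{1,\frac1{1+r}+\kappa(1+r)\Big\},\qquad\ell(r)=(1+r)\theta(r),\qquad N_0(r)=\frac{1+r}{\theta(r)}.\tag{9}$$

The functions $\ell\ge1$ and $N_0$ are nondecreasing. Hence $\theta$, $\ell$, and $N_0$ change by bounded factors when $1+r$ does.

Divide each ring $q\le|x|<q+1$, $q=0,1,\dots$, into $M_q=\lceil1/\theta(q)\rceil$ equal sectors. Let $[x]$ be the cell containing $x$; for vectors this is taken componentwise. A cell of ring $q$ has diameter at most $K\ell(q)$. Two points of ring $q$ at distance at most $t\ell(q)$ are at most $K(1+t)$ sectors apart. In particular, a disc of radius $t$ meets at most $K(1+t)^2$ cells.

Consider one sample $x=re^{i\phi}$. We apply the invertible phase compensation of Ref. [8] and write $Ye^{-i\kappa|Y|^2}=\varrho e^{i\varphi}$. After a rotation of $B$,

$$\varrho e^{i\varphi}=(r+B(1))e^{i\phi+i\Phi},\qquad\Phi=\kappa\Big(\int_0^1|r+B|^2dz-|r+B(1)|^2\Big).\tag{10}$$

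The terms $r^2$ cancel, so $\langle|\Phi|\rangle\le K\kappa(1+r)$. Also $\langle|\arg(r+B(1))|\rangle\le K/(1+r)$. Therefore, with the distance taken on the circle,

$$\langle|\varrho-r|\rangle\le1,\qquad\langle\operatorname{dist}(\varphi,\phi)\rangle\le K\theta(r).\tag{11}$$

Let $x$ be random, with ring number $q$. Consider $q-\lfloor\varrho\rfloor$ and the signed cyclic difference, in ring $q$, between the sectors in the directions $\phi$ and $\varphi$. By Eq. (11) both integers have bounded mean modulus. Together with $Y$ they determine $[x]$. Thus $H([x]\,|\,Y)\le K$ by Eq. (7).

To show that the output resolves little more than the cell, we bound $h(\varrho,\varphi)$ from below at fixed $x$. The Rice density of $\varrho$ is bounded uniformly in $r$, so $h(\varrho)\ge-K$. The phase has two sources of noise, which we treat in turn.

Let $r>0$ and condition on the path $|r+B(z)|$. This fixes $\varrho$ and $\Phi$. By the skew-product representation of planar Brownian motion [15], the continuous argument of $r+B(1)$ is then Gaussian with variance $\frac12\int_0^1|r+B|^{-2}dz$. The conditional density of $\varphi$ on the circle is therefore at most $K(1+r+\max|B|)$, and

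$$h(\varphi|\varrho)\ge-\log(1+r)-K.\tag{12}$$

For $r=0$ this holds because $\varphi$ is uniform and independent of $\varrho$.

Next let $\kappa>0$. Write $B=\xi g+B^\perp$, where $g(z)=\sqrt{3/2}\,z(1-z)$ and $\xi$ is a standard real Gaussian variable independent of $B^\perp$. Given $B^\perp$, the value $B(1)$ is fixed, and $\Phi$ is quadratic in $\xi$ with

$$\partial_\xi\Phi=2\kappa\int_0^1g\,(r+\operatorname{Re}B)\,dz .$$

The integral is Gaussian, with a fixed positive variance and a mean equal to a fixed positive multiple of $r$. Hence Eq. (8) gives $h(\Phi|B^\perp)\ge\log[\kappa(1+r)]-K$. Reduction modulo $2\pi$ costs at most $H(\lfloor\Phi/2\pi\rfloor)\le\log[1+\kappa(1+r)]+K$. So

$$h(\varphi|\varrho)\ge h(\varphi|B^\perp)\ge\log\frac{\kappa(1+r)}{1+\kappa(1+r)}-K.\tag{13}$$

The larger of the bounds (12) and (13) gives $h(\varrho,\varphi)\ge\log\theta(r)-K$ at fixed $x$. If a random input is confined to one cell of ring $q$, Eqs. (7) and (11) bound the unconditional entropy of $(\varrho,\varphi)$ by $\log\theta(q)+K$. Every such input thus has $I(x;Y)\le K$.

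For $m$ samples we have

$$I(x;Y)=H([x])-H([x]\,|\,Y)+I(x;Y\,|\,[x]).$$

The second term is at most $\sum_jH([x_j]\,|\,Y_j)$ in modulus. The third is at most $\sum_jI(x_j;Y_j\,|\,[x])$, because the noises are independent. Consequently, for every input of finite power, with any dependence between the samples,

$$\big|I(x;Y)-H([x])\big|\le Km.\tag{14}$$

## IV. Calculation of the number of cells

Let $\mathcal N(R)$ be the number of values of $[x]$ for $x\in V$ with $\max_j|x_j|\le R$. For a single sample this number is $N_1(R)=\sum_{q\le R}M_q$. Since $M_q\asymp1+r/(1+\kappa r^2)$ for $q\le r\le q+1$,

$$N_1(R)\asymp1+R+\frac{\log(1+\kappa R^2)}\kappa,\qquad N_0(R)\asymp1+R+\frac{R^2}{1+\kappa R^2}.\tag{15}$$

At $\kappa=0$ we take the limit. In this section we prove that

$$\mathcal N(R)\asymp(1+R)^{2\alpha}N_1(R)^\beta N_0(R)^\sigma.\tag{16}$$

### A. The numbers $\alpha$, $\beta$, and $\sigma$

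Call $n$ samples $y_1,\dots,y_n$ a *sample basis* if they are linear coordinates on $V$. Write $x_j=\sum_lA_{jl}y_l$ and $y_l=\rho_le^{i\phi_l}$, and let $\mathsf D$ be the matrix $\partial|x_j|^2/\partial\phi_l$.

The functions $|x_j|^2$ include all $\rho_l^2$. So where all $\rho_l>0$, their full Jacobian has rank $n+\operatorname{rank}\mathsf D$. The dimension of a polynomial image equals the generic rank of the map, and this rank is the maximal one. Applying this to $V$ and to $V_J=\{y_1=\dots=y_s=0\}$, we get

$$\alpha=\max\operatorname{rank}\mathsf D,\qquad\alpha(V_J)=\max_{\rho_1=\dots=\rho_s=0}\operatorname{rank}\mathsf D\le\alpha.\tag{17}$$

Every $V_J$ has this form in a suitable sample basis. We draw four conclusions.

(a) In any sample basis, the set $T(\rho)=\{|x|:x\in V,\ |y_l|=\rho_l\text{ for all }l\}$ has dimension at most $\alpha$. If $\beta+1$ of the $\rho_l$ vanish, its dimension is at most $\alpha-1$, by the maximality of $\beta$.

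(b) In some sample basis there is a point $x^0$ with $\rho_1=\dots=\rho_\beta=0$ and all other $\rho_l>0$, at which $\mathsf D$ has rank $\alpha$.

(c) We have $\alpha=0$ exactly when no $|x_j|$ depends on the phases, that is, when each row of $A$ has at most one nonzero entry. Equivalently, $V$ is spanned by vectors with disjoint supports. Then $\beta=n$.

(d) If $\alpha\ge1$, then $1\le\sigma\le\alpha$. Indeed, at $x^0$ the first $\beta$ columns of $\mathsf D$ vanish and the others sum to zero, so $\alpha\le n-\beta-1$. Now take a minor of order $\alpha$ that is nonzero at $x^0$. As a function of $\rho_{\beta+1},\dots,\rho_n$ it is a polynomial of degree $2\alpha$. By the maximality of $\beta$ it is divisible by each of these variables, so $n-\beta\le2\alpha$.

### B. Lower bound

Scale $x^0$ so that $\max_j|x_j^0|<1$. Take a nonzero minor of order $\alpha$ at $x^0$, with rows $J_0$ and columns $L_0\subset\{\beta+1,\dots,n\}$. For $j\in J_0$ we have $x_j^0\ne0$, since otherwise the row would vanish. By the inverse function theorem, the following are local coordinates on $V$:

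$$y_l\ (l\le\beta),\qquad\rho_l\ (l>\beta),\qquad|x_j|\ (j\in J_0),\qquad\phi_l\ (l>\beta,\ l\notin L_0).$$

They range independently over discs $|y_l|\le\epsilon$ and intervals of length $\epsilon$, while $\max_j|x_j|\le1$ and $\rho_l\ge\epsilon$ for $l>\beta$. Here $\epsilon>0$ depends only on $V$.

Multiply this neighborhood by $R$. Each of the $\beta$ discs meets $N_1(\epsilon R)\ge N_1(R)/K$ cells. Each of the $2\alpha+\sigma$ moduli meets at least $(1+R)/K$ rings. Once the moduli are chosen, each of the $\sigma$ phases meets at least $1/(K\theta(R))$ sectors. Different choices give different $[x]$, which proves the lower bound in Eq. (16).

### C. Upper bound

We use the following covering theorem (Ref. [16], Proposition 5.8; see also Ref. [17], Theorem 2.6). The part of a semialgebraic set of dimension at most $d$ that lies in a ball of radius $w_1$ can be covered by $K(1+w_1/w_2)^d$ balls of radius $w_2$. The constant depends only on the ambient dimension and on the number and degrees of the defining polynomials. It is uniform for the sets $T(\rho)$, which are fibers of one semialgebraic set.

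Given $x$, list its samples in order of increasing modulus, breaking ties by index. Keep those that are linearly independent, as functions on $V$, of their predecessors. This gives an ordered sample basis with

$$|y_1|\le\dots\le|y_n|,\qquad A_{jl}\ne0\ \Rightarrow\ |y_l|\le|x_j|.\tag{18}$$

There are finitely many ordered bases, so we may fix one. We also fix the cells $[y_1],\dots,[y_n]$, with ring numbers $q_1\le\dots\le q_n\le R$. Let $\Gamma$ be the set of $x\in V$ with these data and with $\max_j|x_j|\le R$. By Eq. (18), any $x,x'\in\Gamma$ satisfy

$$|x_j-x_j'|\le K\ell(|x_j|)\le K\ell(R).\tag{19}$$

So once the ring of $x_j$ is known, at most $K$ sectors are possible. It is therefore enough to count the unit balls needed to cover $|\Gamma|$. This set has diameter at most $K\ell(R)$ and lies within distance $K$ of $T(q_1,\dots,q_n)$.

If $\alpha=0$, then $K$ balls suffice and $\mathcal N\le KN_1^n$, as required. Let $\alpha\ge1$, so that $\beta<n$. The covering theorem gives $K\ell(R)^\alpha$ balls, but this would yield too many logarithms. We show that fewer balls suffice when $\beta+1$ of the basis samples are weak.

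Put $t=1+q_{\beta+1}$ and $w=1+t\theta(R)$. Equation (9) gives

$$t\theta(r)\le w\le2\ell(R)\qquad\text{for }q_{\beta+1}\le r\le R.\tag{20}$$

In particular $\ell(q_{\beta+1})\le w$. Let $\delta_j=\sum_{l\le\beta+1}A_{jl}y_l$. Then $|\delta_j|\le Kt$, and $\delta_j$ varies by at most $Kw$ on $\Gamma$.

For complex $v,\delta,\epsilon$ one has

$$\big||v|-|v-\delta|-|v+\epsilon|+|v+\epsilon-\delta|\big|\le\min\Big\{2|\epsilon|,\frac{8|\delta||\epsilon|}{|v|}\Big\}.\tag{21}$$

Indeed, the left side is always at most $2\min(|\delta|,|\epsilon|)$, which suffices unless $|\delta|,|\epsilon|\le|v|/4$. In that case the Hessian of the modulus has norm at most $2/|v|$ on the parallelogram with these four vertices, and the claim follows.

Apply Eq. (21) with $v=x_j$, $\delta=\delta_j$, and $\epsilon=x_j'-x_j$, and use Eqs. (19) and (20). If $|x_j|\le t$, the first bound is at most $K\ell(t)\le Kw$. If $|x_j|>t$, the second is at most $Kt\theta(|x_j|)\le Kw$. Allowing also for the variation of $\delta$, we see that the vector $|x|-|x-\delta|$ is constant on $\Gamma$ to within $Kw$.

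The vector $|x-\delta|$ lies within distance $K$ of $T(0,\dots,0,q_{\beta+2},\dots,q_n)$. By (a), this set has dimension at most $\alpha-1$. Thus $|\Gamma|$ lies within $Kw$ of a translate of it, and can be covered by $K(\ell(R)/w)^{\alpha-1}$ balls of radius $Kw$. Inside each of these balls we use $T(q_1,\dots,q_n)$ and need $Kw^\alpha$ unit balls. The number of cells meeting $\Gamma$ is therefore at most

$$K\ell(R)^{\alpha-1}w=K\ell(R)^\alpha\Big[\frac1{\ell(R)}+\frac{1+q_{\beta+1}}{1+R}\Big].\tag{22}$$

It remains to sum Eq. (22) over the rings, with weights $\prod_lM_{q_l}$. We omit the argument $R$. For $q\le R$,

$$M_q\le\min\Big\{1+q,\frac{2N_0}{1+q}\Big\},\qquad N_0\ell=(1+R)^2.\tag{23}$$

Splitting the sum for $N_1$ at $1+q=\sqrt{N_0}$ gives $N_1\le N_0(3+\log\ell)$. So the first term in the bracket of Eq. (22) contributes at most $N_1^n/\ell\le KN_1^\beta N_0^{n-\beta}$.

For the second term, the ordering of the rings and Eq. (23) give

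$$\frac{1+q_{\beta+1}}{1+R}\le\prod_{l>\beta}\Big(\frac{1+q_l}{1+R}\Big)^{1/n},\qquad\sum_{q\le R}M_q\Big(\frac{1+q}{1+R}\Big)^{1/n}\le2nN_0.$$

It too contributes at most $KN_1^\beta N_0^{n-\beta}$. Hence $\mathcal N\le K\ell^\alpha N_1^\beta N_0^{\alpha+\sigma}$. By Eq. (23), this is the upper bound in Eq. (16).

## V. Entropies and capacity

### A. Finite frame

Take $R=\sqrt S/K$, so that $\max_j|x_j|\le R$ implies the constraint (4). Choose one point of $V$ for each of the $\mathcal N(R)$ cells, and use these points with equal probabilities. This input has $H([x])=\log\mathcal N(R)$.

Conversely, for any admissible input let $s\ge0$ be the least integer with $\max_j|x_j|\le2^s\sqrt S$. Then $\langle s\rangle\le K$, and so $H(s)\le K$. By Eqs. (15) and (16),

$$H([x])\le H(s)+\langle\log\mathcal N(2^s\sqrt S)\rangle\le\log\mathcal N(\sqrt S)+K.$$

Equation (14) now gives $\mathcal C=\log\mathcal N(\sqrt S)+O(1)$. With the notation

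$$\mathcal C_1=\log\Big(1+\sqrt S+\frac{\log(1+\kappa S)}\kappa\Big),\qquad\mathcal C_0=\log\Big(1+\sqrt S+\frac S{1+\kappa S}\Big),\tag{24}$$

we have proved our main result.

**Theorem 1.** *For every $m\times n$ matrix $\mathsf F$ of rank $n$ there is a constant $K(\mathsf F)$ such that, for all $\kappa\ge0$ and $S>0$,*

$$\big|\mathcal C-\alpha\log(1+S)-\beta\,\mathcal C_1-\sigma\,\mathcal C_0\big|\le K(\mathsf F).\tag{25}$$

For $3\le\kappa S\le1/\kappa$ this is Eq. (1). In that range the frame acts as $\alpha$ linear channels, $\beta$ channels with the $\log\log$ law, and $\sigma$ saturated channels. By (c), the $\log P$ term is absent exactly when $V$ has a non-overlapping basis. For $S\to\infty$ at fixed $\kappa>0$ we get $\mathcal C=\frac12(n+\alpha)\log S+O(1)$.

The three integers depend only on the ranks $\operatorname{rk}J$ of sets of rows of $\mathsf F$. Indeed, after zero rows are deleted, Theorem 1.3.1 of Ref. [14] states that

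$$\dim_{\mathbb R}|V|=\min\sum_s(2\operatorname{rk}J_s-1),\tag{26}$$

where the minimum is over partitions $\{J_s\}$ of the samples into nonempty sets. The same formula applies to each $V_J$.

For example, suppose that $m>n\ge2$ and that any $n$ samples form a basis. This holds for periodic signals with $n$ consecutive harmonics, sampled within a period. It also holds for $n$ equally spaced Gaussian pulses of any common width. In both cases the signal is a nonvanishing factor times a polynomial of degree less than $n$ in an exponential of $t$. Equation (26) gives $\alpha(V_J)=\min(m-n,\,n-|J|-1)$ for $|J|<n$. Therefore

$$\alpha=\min(m-n,\,n-1),\qquad\beta=n-1-\alpha,\qquad\sigma=1.\tag{27}$$

From $m=n+1$ on, each additional sample turns one $\log\log P$ into $\log P$, until $m=2n-1$.

The triples $(\alpha,\beta,\sigma)$ add when frames are placed on disjoint sets of samples. One pulse gives $(0,1,0)$, and Eq. (27) gives $(n-1,0,1)$. So every triple allowed by (c) and (d) occurs, and the list of capacity laws is complete.

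### B. Long pulse trains

The constant in Theorem 1 depends on the frame, so the limit $n\to\infty$ needs a separate argument. Let the pulses be $f(t-kT_0)$, where $T_0=m_0\Delta$ with integer $m_0$ and $f$ decays exponentially. We take cyclic trains, $C_{k+n}=C_k$, observed over one period. Write $x_{a,s}$ for the sample at the time $a\Delta+sT_0$, $0\le a<m_0$. The input $C_k=e^{i\omega k}$ gives $x_{a,s}=F_a(\omega)e^{i\omega s}$, where

$$F_a(\omega)=\sum_{s\in\mathbb Z}f(a\Delta+sT_0)e^{-is\omega}.\tag{28}$$

These functions are analytic. We assume that they have no common real zero, so that $\|x\|\asymp\|C\|$. In this subsection the constants depend on the sampled envelope and on $m_0$, but not on $n$. Let $c_-$ and $c_+$ be the lower and upper limits of $\mathcal C/n$.

Call $f$ *reducible* if the ratio of any two nonzero $F_a$ has the form $\lambda e^{is\omega}$ with integer $s$. Such a pulse is, on the grid, a non-overlapping pulse combined with a filter acting on the symbols. Every sample is then a multiple of one member of a sequence $y_s$, and $C\mapsto y$ is invertible with $\|y\|\asymp\|C\|$. The channel consists of $n$ independent copies of a one-pulse channel. Theorem 1 and the concavity of capacity in the power give $c_\pm=\mathcal C_1+O(1)$.

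For any $f$, round the real and imaginary parts of $C$ to integers. By Eq. (7) the result has entropy at most $n[\log(1+S)+K]$. It confines each sample to a disc of radius $K$, and hence to $K$ cells. Equation (14) gives $c_+\le\log(1+S)+K$.

For the lower bound we use only the intensities of two sequences of samples, with indices $a$ and $b$. As in the Kramers–Kronig receiver [18], we transmit a carrier. Let $\omega$ lie on the grid $(2\pi/n)\mathbb Z$, and let $\Lambda$ be a set of grid points in $(0,\pi)$. Let $U$ be the complex span of the waves $e^{i(\omega\pm\nu)k}$, $\nu\in\Lambda$. Its real dimension is $d=4|\Lambda|\le2n$. Take

$$C_k=\sqrt S\,\big(e^{i\omega k}/\sqrt2+\tau Z_k\big),\tag{29}$$

where $Z$ is a standard complex Gaussian vector in $U$ and $\tau$ is the cosine of an independent uniform angle. The random factor $\tau$ will let us compare the mean logarithm of a Jacobian with its value at the carrier. This input satisfies Eq. (4), and $\langle|x_{a,s}|^2\rangle\le S\max|F_a|^2$.

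Given $x$, the variable $|Y_j|^2-1$ has mean $|x_j|^2$ and variance $1+2|x_j|^2$. Put $v_a^2=1+2S\max|F_a|^2$, and define $v_b$ in the same way. Let $\mathcal I$ be the vector with components $|x_{a,s}|^2/v_a$ and $|x_{b,s}|^2/v_b$. The receiver observes $\mathcal I$ with uncorrelated errors of mean square at most one.

Let $\mathsf J$ be the derivative of $\mathcal I$ with respect to $\tau Z\in U$ at zero. It maps $n^{-1/2}e^{i\omega k}(h_+e^{i\nu k}+\bar h_-e^{-i\nu k})$ to the vector with components

$$\frac S{v_a}\sqrt{\frac2n}\operatorname{Re}\Big[\big(\overline{F_a(\omega)}F_a(\omega+\nu)h_++F_a(\omega)\overline{F_a(\omega-\nu)}h_-\big)e^{i\nu s}\Big],$$

and likewise for $b$. Different $\nu$ give orthogonal vectors. Hence the volume factor of $\mathsf J$ is

$$\sqrt{\det\mathsf J^T\mathsf J}=\prod_{\nu\in\Lambda}\Big(\frac{S^2|D(\omega,\nu)|}{v_av_b}\Big)^2,\qquad D=\det\begin{pmatrix}\overline{F_a(\omega)}F_a(\omega+\nu)&F_a(\omega)\overline{F_a(\omega-\nu)}\\ \overline{F_b(\omega)}F_b(\omega+\nu)&F_b(\omega)\overline{F_b(\omega-\nu)}\end{pmatrix}.\tag{30}$$

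Suppose that $D\ne0$ on $\Lambda$. Let $G$ be the orthogonal projection of $\mathcal I$ on the range of $\mathsf J$. The receiver knows $G$ with mean square error at most $d$, so

$$I(C;Y)\ge I(C;Y|\tau)\ge h(G|\tau)-\tfrac d2\log(2\pi e).$$

At fixed $\tau$ the map $Z\mapsto G$ is quadratic. Its Jacobian equals $\tau^dp_Z(\tau)$, where $p_Z$ is a polynomial of degree at most $d$ with $|p_Z(0)|=\sqrt{\det\mathsf J^T\mathsf J}$. For complex $\zeta$, Jensen's formula gives

$$\langle\log|\tau-\zeta|\rangle=\log\frac{\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|}2\ge\log\frac{\max(1,|\zeta|)}2.$$

Factoring $p_Z$, we get $\langle\log|\tau^dp_Z(\tau)|\rangle\ge\log|p_Z(0)|-2d\log2$. Now Eq. (8), with $h(Z)=\frac d2\log(\pi e)$, yields

$$\mathcal C\ge2\sum_{\nu\in\Lambda}\log\frac{S^2|D(\omega,\nu)|}{128\,v_av_b}.$$

Fix any real $\omega$ for which $D(\omega,\cdot)$ is not identically zero. By analyticity it has finitely many zeros in $[0,\pi]$, and its logarithm is integrable. Take grid frequencies tending to $\omega$, and let $\Lambda$ consist of the grid points at distance at least $\epsilon$ from these zeros. Letting $n\to\infty$ and then $\epsilon\to0$, we obtain for every $\kappa$

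$$c_-\ge\frac1\pi\int_0^\pi\log\frac{S^2|D(\omega,\nu)|}{128\,v_av_b}\,d\nu.\tag{31}$$

For $S\ge1$ we have $v_av_b\le KS$, so $c_-\ge\log(1+S)-K$. For $S<1$ this bound is trivial.

It remains to see when such an $\omega$ exists. Suppose that $D\equiv0$ for two nonzero functions $F_a$ and $F_b$. On an interval where neither vanishes, $\chi=\log(F_b/F_a)$ satisfies, for small $\nu$,

$$\chi(\omega+\nu)-\chi(\omega)=\overline{\chi(\omega-\nu)-\chi(\omega)}.$$

The first two derivatives at $\nu=0$ give $\operatorname{Re}\chi'=0$ and $\operatorname{Im}\chi''=0$. Thus $F_b=\lambda e^{is\omega}F_a$ with real $s$. This identity extends to all $\omega$ by analyticity, and periodicity makes $s$ an integer. So if $f$ is not reducible, some pair $a,b$ has $D\not\equiv0$. We have proved the following.

**Theorem 2.** *Let $T_0/\Delta$ be an integer, let $f$ decay exponentially, and let the functions (28) have no common real zero. For cyclic trains, uniformly in $\kappa\ge0$ and $S>0$,*

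$$c_\pm=\begin{cases}\mathcal C_1+O(1),&f\text{ reducible},\\ \log(1+S)+O(1),&\text{otherwise}.\end{cases}\tag{32}$$

*In the second case two intensity samples per symbol attain this rate.*

The constants in Eq. (32) depend on the size of the overlap. We find this dependence for the Gaussian envelope used in Ref. [8], namely $f=f_0e^{-t^2/2T_1^2}$ with $f_0^2=T_0/(T_1\sqrt\pi)$. Its overlap integral and peak signal-to-noise ratio are

$$\Omega=\int\frac{dt}{T_0}f(t)f(t-T_0)=e^{-T_0^2/4T_1^2},\qquad S_0=f_0^2S.$$

The calculation in the Appendix gives the following result.

**Theorem 3.** *Consider cyclic trains of Gaussian pulses with even $m_0$, $T_1\le T_0/4$, and $S_0\Omega\ge1$. Then for every $\kappa\ge0$*

$$c_-\ge\log(S_0\sqrt\Omega)-6.\tag{33}$$

*If also $\kappa S_0\Omega\ge1$, then $c_+\le\log(S_0\sqrt\Omega)+Km_0$ with an absolute constant $K$.*

## VI. Conclusion

We have found the capacity of the sampled nondispersive channel for every fixed linear modulation of full rank. The error is bounded independently of the power, the noise intensity, and the nonlinearity. At a fixed sampling grid, no receiver improves the $\log\log$ law for strictly non-overlapping pulses by more than a constant. Any overlap that cannot be removed by a change of basis produces a $\log P$ term. For the irreducible cyclic trains of Theorem 2 it restores the full Shannon growth.

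These results do not contradict Ref. [8], which concerns one particular detector. Moreover, the Gaussian pulses simulated there have $\Omega=e^{-25}$, so Theorem 3 applies to them only far above the simulated powers. For $T_1=T_0/4$, in contrast, the rate $\log S_0-8$ is achievable for all $S_0\ge55$ and any nonlinearity. We have not determined the additive constant in Eq. (25), nor its behavior as $\Delta\to0$.

## Appendix: Gaussian envelope

We have $f(t)=f_0\Omega^{2t^2/T_0^2}$ with $\Omega\le e^{-4}$. Take $a=0$ and $b=m_0/2$. Then $F_a=f_0\vartheta_a$ and $F_b=f_0e^{i\omega/2}\vartheta_b$, with the real functions

$$\vartheta_a(\omega)=\sum_{s\in\mathbb Z}\Omega^{2s^2}e^{-is\omega}>0,\qquad\vartheta_b(\omega)=\sum_{s'\in\mathbb Z+1/2}\Omega^{2s'^2}e^{-is'\omega}.$$

In the double sum for $D$ we pass to the variables $s'+s$ and $s'-s$. They lie either both in $\frac12+2\mathbb Z$ or both in $-\frac12+2\mathbb Z$. The sum then factorizes:

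$$\vartheta_a(\omega+\nu)\vartheta_b(\omega-\nu)-\vartheta_a(\omega-\nu)\vartheta_b(\omega+\nu)=\Theta(\omega)\Theta(\nu),$$

$$\Theta(\nu)=2\sum_{s\ge0}(-1)^s\Omega^{(s+1/2)^2}\sin\big[(s+\tfrac12)\nu\big].$$

Thus $|D|=f_0^4|\vartheta_a(\omega)\vartheta_b(\omega)\Theta(\omega)\Theta(\nu)|$.

Since $|\sin(2s+1)t|\le(2s+1)|\sin t|$, we have $\Theta(\nu)\ge0.99\cdot2\Omega^{1/4}\sin(\nu/2)$ on $[0,\pi]$. At $\omega=\pi/2$ we also have $\vartheta_a\ge0.99$ and $\vartheta_b\ge0.99\sqrt{2\Omega}$. The integral of $\log[2\sin(\nu/2)]$ over $[0,\pi]$ is zero. So the geometric mean of $|D(\pi/2,\nu)|$ is at least $1.9f_0^4\Omega$.

Further, $\max\vartheta_a^2\le1.01$ and $\max\vartheta_b^2\le4.04\,\Omega$. For $S_0\Omega\ge1$ this gives $v_a^2\le2.1S_0$ and $v_b^2\le9.1S_0\Omega$, so that $v_av_b\le4.4S_0\sqrt\Omega$. Equation (31) yields $c_-\ge\log(S_0\sqrt\Omega/297)$, which implies Eq. (33).

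For the upper bound put $\epsilon=(S_0\Omega)^{-1/2}\le\min(1,\sqrt\kappa)$. Round the modulus of $f_0C_k$ down to an integer and its phase down to a multiple of $\epsilon$. Denote the phase error by $\epsilon_k\in[0,\epsilon)$, the rounded coefficients by $\hat C$, and their samples by $\hat x$. By Eq. (7),

$$H(\hat C)\le n\big[\log(\sqrt{S_0}/\epsilon)+K\big]=n\big[\log(S_0\sqrt\Omega)+K\big].$$

Let $k$ be the pulse nearest to the sample $j$, and put $g_l=f(t_j-lT_0)/f_0$. Then $g_k\le1$ and $\sum_{l\ne k}g_l\le3\sqrt\Omega$. Therefore

$$|x_je^{-i\epsilon_k}-\hat x_j|\le2+\epsilon\sum_{l\ne k}g_lf_0|C_l|.$$

Let $\Xi_j$ be the right side rounded up to an integer. By the power constraint, the average of $\langle\Xi_j\rangle$ over $j$ is at most $3+3\epsilon\sqrt{S_0\Omega}=6$.

Since $\theta\ge\min(1,2\sqrt\kappa)\ge\epsilon$, a rotation by $\epsilon_k$ moves a point by at most one sector. Hence $\hat C$ and $\Xi_j$ leave at most $K(1+\Xi_j)^2$ possibilities for $[x_j]$. Equation (7) and the concavity of the logarithm give $H([x]\,|\,\hat C)\le Knm_0$. The upper bound of Theorem 3 now follows from Eq. (14).
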